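# Eight Phases Are Necessary and Sufficient for Global Minimizers of the Chan-Vese Model with One Constant per Component

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Chan-Vese model describes a segmentation by $m$ binary level set functions and penalizes the sum of their total variations. Bae and Tai suggested that, by the four color theorem, more than four phases become unnecessary once every connected component of a phase has its own constant.

We show that for this componentwise model in the plane, the right number of phases is eight. The infimum of the energy is the same for all $m\ge1$, and lies within a sharp factor $4/3$ of the Mumford-Shah infimum. With three level set functions it is attained for every bounded image. Conversely, for the isotropic total variation and for both anisotropic variants of Bae and Tai, we construct a piecewise constant image on which, for all small regularization parameters, every minimizer has at least eight phases. The four-phase model then has no minimizer. For the $\ell^1$ variant this persists under small uniform perturbations of the image. The existence theorem is equivalent to the four color theorem.

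## 1 Introduction

In multiphase image segmentation the number of regions is rarely known in advance. The Mumford-Shah model [17] leaves it free, whereas the level set representation of Vese and Chan [19] provides $2^m$ phases with $m$ functions. The representation also changes the length term, since a boundary is counted once for each function that jumps across it. Bae and Tai [5, 6] used this change to minimize the discrete four-phase energy by a single graph cut, for fixed constants satisfying a submodularity condition.

The four color theorem [4] offers a way around the limit on the number of regions. Vese and Chan invoked it for their piecewise smooth model. It has since been used for watershed segmentation [14], for relabeling algorithms [16], and with convex relaxation [21]. In [5] it is proposed to keep four phases and give each connected component its own constant, so that further phases would not be needed. The argument shows that every segmentation can be represented. It does not show that the representation has the least possible energy. To our knowledge, neither the existence of minimizers nor the number of phases they require has been determined for this model.

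In this paper we settle both questions. Additional level set functions never lower the infimum, but they decide whether it is attained. Eight phases always suffice (Theorem 4). For an explicit image with 16 regions and small regularization, seven phases do not suffice, however many level set functions encode them (Theorem 6). The effect is also visible on the pixel grid (Corollary 8). The results of [5] for four fixed constants are not affected.

Several ideas come from earlier work. Collapsed thin layers count twice in other relaxed perimeter problems [8, 11]. The passage from four colors to three level set functions is the dual form of a known construction of cycle covers [7, 13, 20]. The constant $4/3$ and the parity bound behind it are familiar from that subject and from the Chinese postman problem [7, 12]. Section 4.4 uses a form of paired calibration [15]. The graph results concern a given map. Here the map is unknown and may have infinitely many regions, and the main task is to show that a minimizer cannot avoid a coloring obstruction by moving boundaries or creating small regions.

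The paper is organized as follows. Section 1.1 states the model. Section 2 proves existence with eight phases, and Section 3 compares the model with that of Mumford and Shah. Section 4 constructs the images that require eight phases, and Section 5 treats the pixel grid. The propositions are proved in Appendix A.

### 1.1 The Chan-Vese model with one constant per component

Let $\Omega\subset\mathbb R^2$ be an open square, $u^0:\Omega\to[0,L]$ a measurable image, $\beta\ge1$ and $\nu>0$. Area is written $|A|$. A rectifiable set $Z$ with unit normal $n$ has length
$$\operatorname{len}Z=\int_Z\psi(n)\,d\mathcal H^1 .$$
The norm $\psi$ corresponds to one of the three total variations in [5], the last one rescaled by a constant:
$$TV_2:\ \psi(n)=|n|_2,\qquad TV_1:\ \psi(n)=|n|_1,\qquad TV_{1,\pi/4}:\ \psi(n)=\frac{|n|_1+\sqrt2\,|n|_\infty}{1+\sqrt2}.$$
In all three cases
$$\psi(n)\ge|n|_\infty,\quad\text{with equality exactly when $n$ is parallel to an axis.}\tag{1}$$

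The *phases* of $\phi=(\phi^1,\dots,\phi^m)\in BV(\Omega;\{0,1\}^m)$ are the sets of positive area on which $\phi$ takes a given value. Their connected components are understood in the measure-theoretic sense of [2], recalled below. For unions of pixels these are the 4-connected components. The model described in words in [5] is the case $m=2$ of
$$E_m(\phi)=\nu\sum_{k=1}^m\operatorname{len}J_{\phi^k}+\sum_A\ \min_{c\in[0,L]}\int_A|c-u^0|^\beta\,dx .\tag{2}$$
Here $J_{\phi^k}$ is the jump set of $\phi^k$, and $A$ runs over all components of all phases.

## 2 Global minimizers with eight phases

### 2.1 Brief overview of Caccioppoli partitions

A Caccioppoli partition of $\Omega$ is a countable partition into parts $P_j$ whose perimeters have a finite sum. Null parts are allowed and ignored. Its interfaces are $\Gamma_{jk}=\Omega\cap\partial^*P_j\cap\partial^*P_k$, and $J$ denotes their union. Two parts are *adjacent* if $\mathcal H^1(\Gamma_{jk})>0$. We use five standard facts.

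**(F1)** [3, Thm. 4.17] $\mathcal H^1$-almost every point of $\Omega$ has density one for some part or lies on exactly one interface.

**(F2)** [3, Thm. 4.19] A sequence of partitions with bounded total perimeter, each ordered by decreasing area, has a subsequence whose parts converge in measure to those of a Caccioppoli partition.

**(F3)** [3, Sec. 3.11] Almost every horizontal or vertical line is *good*, in the following sense. It meets $J$ in finitely many *breaks*. Each interval of the line in $\Omega\setminus J$ consists of density-one points of a single part. Neighboring intervals belong to different parts, and the break between them lies on their interface. Moreover, for rectifiable $Z$, the number of intersections with horizontal lines integrates to $\int_Z|n_1|$, and with vertical lines to $\int_Z|n_2|$.

**(F4)** [2, Thm. 1] A set of finite perimeter is *indecomposable* if it cannot be split into two sets of positive area whose perimeters add up to its own. Every set of finite perimeter splits uniquely into countably many indecomposable *components* whose perimeters add up to its own. These components are pairwise nonadjacent.

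By the uniqueness in (F4), if $\phi$ is constant on each part of a partition and differs on adjacent parts, then every component of every phase lies in a single part.

**(F5)** [9] Every finite Caccioppoli partition is a limit in measure of polygonal partitions for which each $\operatorname{len}\Gamma_{jk}$ converges to its value for the given partition.

### 2.2 Relaxation of the energy functional

A *marked partition* $\mathcal P$ is a Caccioppoli partition in which each part has a constant $c_j\in[0,L]$ and a *parity* $\sigma_j\in\{0,1\}$. We write $\sigma$ for the function equal to $\sigma_j$ on $P_j$. Put $d_{jj}=0$ and, for $j\ne k$,
$$d_{jk}=1\ \text{ if }\sigma_j\ne\sigma_k,\qquad d_{jk}=2\ \text{ if }\sigma_j=\sigma_k .$$
These weights satisfy the triangle inequality. Define
$$R(\mathcal P)=\sum_{j<k}d_{jk}\operatorname{len}\Gamma_{jk},\qquad D(\mathcal P)=\sum_j\int_{P_j}|c_j-u^0|^\beta dx,\qquad F=\nu R+D .\tag{3}$$
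The contribution to $R$ from a set $U$ is written $R(\mathcal P;U)$.

**Proposition 1.** Let $\mathcal P_r$ be marked partitions with $R(\mathcal P_r)$ bounded. After renumbering the parts and passing to a subsequence, the parts, parities and constants converge to those of a marked partition $\mathcal P$, and
$$R(\mathcal P;U)\le\liminf_r R(\mathcal P_r;U)\quad\text{for every open }U\subset\Omega .$$
The data terms converge, also if the images vary with $r$ and converge uniformly. In particular, $F$ has a minimizer.

To a function $\phi$ we associate the marked partition $\mathcal P_\phi$ into the components of its phases, with optimal constants and with parity $\phi^1+\dots+\phi^m \bmod 2$. Adjacent components carry different values of $\phi$. If their parities agree, these values differ in at least two coordinates. Hence
$$F(\mathcal P_\phi)\le E_m(\phi).\tag{4}$$

**Proposition 2.** For every $m\ge1$, $\ \inf E_m=\min F$.

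**Proposition 3.** If all parts of a Caccioppoli partition are indecomposable, then every finite subgraph of its adjacency graph is planar.

By the four color theorem [4] and the de Bruijn-Erdős theorem [10], the whole adjacency graph in Proposition 3 can be colored with four colors.

### 2.3 Construction of the level set functions

**Theorem 4.** For every image $u^0$, every $\nu>0$ and every $m\ge3$, the energy $E_m$ has a minimizer with at most eight phases.

*Proof.* Take a minimizer of $F$ and split its parts into their components. By (F4) this changes neither $R$ nor $D$. Color the parts with the four words $000,011,101,110$, so that adjacent parts receive different words. Any two of these words differ in exactly two coordinates.

On a part of parity $0$, let $\phi$ be its word. On a part of parity $1$, let $\phi$ be the complement of its word. Across $\Gamma_{jk}$, exactly two functions jump if $\sigma_j=\sigma_k$, and exactly one jumps otherwise. Thus $\sum_k\operatorname{len}J_{\phi^k}=R$.

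By (F4), the data term of $\phi$ is at most $D$. Hence $E_3(\phi)\le\min F$, and $\phi$ is a minimizer by (4). For $m>3$, set the remaining functions to zero. □

## 3 Analysis of the length term

Let $e_{MS}$ be the infimum of $\nu\operatorname{len}J+D$ over all partitions and constants. This is the piecewise constant Mumford-Shah problem with each boundary counted once.

We will use the following identity twice. Suppose $u^0$ is piecewise constant with jump set $\Gamma$, and $D(\mathcal P)=0$. Then $\Gamma\subset J$ up to a set of zero length. Since $R=\operatorname{len}J_\sigma+2\operatorname{len}(J\setminus J_\sigma)$, we get
$$R(\mathcal P)=\operatorname{len}\Gamma+\operatorname{len}(\Gamma\triangle J_\sigma)+2\operatorname{len}\big(J\setminus(\Gamma\cup J_\sigma)\big).\tag{5}$$

**Theorem 5.** For every image, every $\nu>0$ and every $m\ge1$,
$$e_{MS}\le\inf E_m\le\tfrac43\,e_{MS}.$$
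For each of the three norms and each $m$, the constant $4/3$ is the smallest possible.

*Proof.* The first inequality follows from (4). For the second, split any partition into components and color them with four colors. There are three ways to divide the colors into two pairs, and each defines parities. Every interface has weight $2$ for exactly one of the three. So one of them gives $R\le\frac43\operatorname{len}J$, and Proposition 2 applies.

For sharpness, rescale so that $\Omega=(0,k)^2$. Let $\Gamma$ be the brick wall formed by the horizontal integer lines and the segments $\{i\}\times[j,j+1]$ with $i+j$ even. Give the bricks distinct gray values. Then $\operatorname{len}\Gamma\le3k^2/2$ and $e_{MS}\le\nu\operatorname{len}\Gamma$. By Proposition 1 and (5), there is a binary $BV$ function $\sigma$ with
$$\liminf_{\nu\to0}\ \nu^{-1}\min F\ \ge\ \operatorname{len}\Gamma+\operatorname{len}Z,\qquad Z=\Gamma\triangle J_\sigma .$$

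Let $z$ be one of the $(k-1)^2$ interior integer points. For $t<1/2$, the curve $|x-z|_\infty=t$ crosses $\Gamma$ three times. For almost every such $t$ it must meet $Z$, since otherwise, by (F3), $\sigma$ would change value exactly three times along a closed curve. By (1), the tangential derivative of $|x-z|_\infty$ along $Z$ is at most $\psi(n)$. The coarea formula therefore shows that $Z$ has length at least $1/2$ in the open unit square centered at $z$.

These squares are disjoint. Hence the lower limit of $\inf E_m/e_{MS}$ as $\nu\to0$ is at least $1+(k-1)^2/(3k^2)$, which tends to $4/3$. □

## 4 Images that require eight phases

### 4.1 Image construction

Let $G$ be a finite planar graph. It has a visibility drawing [18]: the vertices are disjoint horizontal segments, and each edge is a vertical segment that joins its two vertices and meets no other vertex. After a small perturbation and a rescaling, all coordinates are integers and the edges have distinct abscissae.

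For $G=K_4$, take the segments $[0,2]$, $[2,5]$, $[1,4]$, $[0,5]$ at heights $0,1,2,3$. Place the edges $03,\,02,\,01,\,12,\,23,\,13$ at abscissae $0,1,\dots,5$.

Enlarge the drawing by a factor $10$ and thicken it by $1/2$ in the maximum norm. It becomes a union of unit cells. Cut each vertical bar by a horizontal unit segment, called a *contact*, at height $5.5$ above the lower end of its edge. The contacts divide the drawing into one *vertex region* for each vertex, and the adjacency graph of these regions is $G$.

Place two copies side by side, with disjoint projections on the horizontal axis. Surround the second by a rectangle of cells which contains it in its interior and stays away from the first. Put $\sigma^*=1$ on the first copy and on the rectangle minus the second copy, and $\sigma^*=0$ elsewhere. The vertex regions thus have parity $1$ in the first copy and parity $0$ in the second.

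For $TV_1$ the geometry is now complete. For $TV_2$ and $TV_{1,\pi/4}$, we round every corner of the vertex regions and of the rectangle. A corner is replaced by a circular arc of $45^\circ$, a diagonal segment and a second such arc, joined tangentially. We use the same symmetric shape at all corners, within distance $1/4$ of the corner. The contacts become shorter and end in cusps.

Let $I$ be the union of the contacts, $\lambda=\operatorname{len}I$ and $\Gamma=J_{\sigma^*}\cup I$, taken as a closed set. Choose $\Omega$ to be a square of cells, of side $w$, with $\operatorname{dist}(\Gamma,\partial\Omega)>\lambda+1$. Let $\Omega_1,\dots,\Omega_N$ be the components of $\Omega\setminus\Gamma$, with $\Omega_1$ the outer one, and let $\sigma_i^*$ be the parity of $\Omega_i$. For $K_4$ we have $N=16$. Choose distinct gray values $g_i\in(0,L)$ and set
$$u^*=\sum_i g_i\,1_{\Omega_i}.$$
The marked partition $\mathcal P^*=(\Omega_i,g_i,\sigma_i^*)$ has $R^*:=R(\mathcal P^*)=\operatorname{len}\Gamma+\lambda$.

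**Theorem 6.** Fix $G$, $\beta\ge1$, one of the three norms, and $u^*$ as above. There is $\varepsilon>0$ with the following property. Let $0<\nu\le\varepsilon$ and suppose that

- $\|u^0-u^*\|_\infty^\beta\le\varepsilon\nu$ in the case of $TV_1$;
- $u^0=u^*$ in the cases of $TV_2$ and $TV_{1,\pi/4}$.

Then every minimizer of $F$ has the parts $\Omega_1,\dots,\Omega_N$ and parity $\sigma^*$ or $1-\sigma^*$. For every $m$, every minimizer of $E_m$ has at least $2\chi(G)$ phases, where $\chi$ is the chromatic number.

In particular, for $G=K_4$ every minimizer has at least eight phases, and $E_1$ and $E_2$ have no minimizer.

The statement about $E_m$ follows from the one about $F$. Indeed, if $\phi$ minimizes $E_m$, then $\mathcal P_\phi$ minimizes $F$ by (4) and Proposition 2. So the components of $\phi$ are the $\Omega_i$, and the values of $\phi$ properly color both copies of $G$. The copies have opposite parities, so they share no value.

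The statement about $F$ is proved in Sections 4.2-4.4. The proof does not use the four color theorem. Theorem 4 therefore implies $2\chi(G)\le8$ for every planar $G$, and in this sense it is equivalent to the four color theorem.

### 4.2 Minimizers for small regularization

**Proposition 7.** If $D(\mathcal P)=0$ for the image $u^*$, and $R(\mathcal P)\le R^*$, then $\mathcal P=\mathcal P^*$ up to exchanging the two parities.

Suppose Theorem 6 fails for every $\varepsilon$. Then there is a sequence $\nu\to0$, with images satisfying $\|u^0-u^*\|_\infty^\beta=o(\nu)$, and with minimizers $\mathcal P$ of $F$ that are not of the stated form. We suppress the index of the sequence. Comparison with $\mathcal P^*$ gives
$$\nu R(\mathcal P)+D(\mathcal P)\le\nu R^*+o(\nu).$$
By Propositions 1 and 7, we may assume that $\mathcal P$ converges to $\mathcal P^*$. Lower semicontinuity then gives, for every open $U\supset\Gamma$,
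$$R(\mathcal P)\to R^*,\qquad R(\mathcal P;\Omega\setminus U)\to0,\qquad D(\mathcal P)=o(\nu).\tag{6}$$

Far enough along the sequence, $\mathcal P$ has *main parts* $M_1,\dots,M_N$, where $M_i$ has parity $\sigma_i^*$ and $|M_i\triangle\Omega_i|\to0$. Let $c_i$ be the constant of $M_i$. The area of $M_i\cap\Omega_i$ is bounded below, so (6) gives $|c_i-g_i|^\beta=o(\nu)$. Hence
$$\omega:=\max_i\|c_i-u^0\|^\beta_{L^\infty(\Omega_i)}=o(\nu).\tag{7}$$

The *class* of a part is the index $i$ for which $g_i$ is nearest to its constant, with ties broken arbitrarily. Eventually $M_i$ has class $i$. Define two sets:

- $Y$ is the union of the parts that are not main parts.
- $B$ is the set of points that lie in some $\Omega_i$ but belong to a part of class different from $i$.

Then
$$\Omega\setminus(Y\cup B)=\bigcup_i(M_i\cap\Omega_i).\tag{8}$$
On $B$, the integrand of $D$ is eventually at least $\gamma:=\min_{i\ne j}(|g_i-g_j|/4)^\beta$.

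### 4.3 The anisotropic variant $TV_1$

We will prove that, far enough along the sequence,
$$R(\mathcal P)-R^*\ge |Y|/w-K|B|,\tag{9}$$
where $K$ depends only on $w$. Null sets of lines are disregarded throughout.

The *cost* of a horizontal or vertical line is the sum of the weights $d_{jk}$ at its breaks. Let $e(\ell)$ be the cost of $\ell$ in $\mathcal P$ minus its cost in $\mathcal P^*$. This is an integer with $e\ge-2w$. By (F3), the integral of $e$ over both families of lines is $R(\mathcal P)-R^*$. The intervals of $\mathcal P^*$ on a line are called *runs*. Each run has length at least one.

*Perfect lines.* Call a line *regular* if, for every $i$, each of its runs in $\Omega_i$ meets $M_i$ in positive length. On a regular line $e\ge0$, by the triangle inequality. The other lines have measure $o(1)$, and $\int e=o(1)$ by (6). Hence, apart from a set of lines of measure less than $1/2$, all lines are *perfect*, meaning regular with $e=0$.

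On a perfect line, choose in each run a point of the corresponding main part. There is no break before the first point or after the last. Between consecutive points of opposite parity there is exactly one break. Between the two points on either side of a contact there is either one break, or one intermediate interval of the opposite parity.

Contacts are horizontal, so perfect horizontal lines do not meet $Y$. Perfect vertical lines in the first column of cells lie in $M_1$. By Fubini's theorem:

(a) almost every vertical line meets $Y$ in length less than $1/2$;

(b) the first run of almost every horizontal line meets $M_1$ in positive length.

Now call a line *bad* if it meets $B$ in length at least $1/2$. The bad lines have measure at most $4|B|$. Let $T$ be the union, over all $i$, of the parts of class $i$ whose parity is not $\sigma_i^*$.

*Vertical lines that are not bad.* By (a), such a line meets $Y\cup B$ in length less than one. By (8) it is regular, so $e\ge0$. If $e=0$, it meets $Y$ only in an intermediate interval at a contact. The parity of that interval is opposite to that of both runs it can meet, so the interval is contained in $B\cup T$.

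*Horizontal lines that are not bad.* Choose in each run a point outside $B$. By (b), the first point can be taken in $M_1$. Consecutive points have different classes and so lie in different parts. All weights of $\mathcal P^*$ on this line equal one, hence $e\ge0$. If $e=0$, each interval of $\mathcal P$ contains exactly one chosen point, and the parities of the intervals alternate, starting with $\sigma_1^*$. The parities of the runs alternate in the same way. So the line does not meet $T$.

Let $\mu$ be the measure of the lines that are not bad and have $e\ge1$. We have shown that almost every point of $Y\setminus B$ lies on such a line or on a bad line. Therefore
$$|Y|\le|B|+w(\mu+4|B|),\qquad R(\mathcal P)-R^*\ge\mu-8w|B| ,$$
and (9) follows.

Finally, compare $\mathcal P$ with the marked partition $(\Omega_i,c_i,\sigma_i^*)$. By (8), the two data integrands agree outside $Y\cup B$. Minimality of $\mathcal P$ gives
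$$\nu\,(R(\mathcal P)-R^*)+\gamma|B|\le\omega\,(|Y|+|B|).$$
Together with (9), this yields
$$(\nu/w-\omega)\,|Y|+(\gamma-\nu K-\omega)\,|B|\le0 .$$
By (7) both coefficients are eventually positive. So $Y$ and $B$ are null and $M_i=\Omega_i$ for all $i$. This contradicts the choice of $\mathcal P$.

### 4.4 The variants $TV_2$ and $TV_{1,\pi/4}$

Here $u^0=u^*$. We will prove that, far enough along the sequence,
$$R(\mathcal P)\ge R^*-K|B|\tag{10}$$
for a fixed $K$.

*Calibrating vectors.* Let $W=\{\xi:\ \xi\cdot n\le\psi(n)\text{ for all }n\}$. This set is convex and symmetric in both axes. A vector $\xi\in W$ *calibrates* $n$ if $\xi\cdot n=\psi(n)$.

Along each rounded boundary curve, the normal has a Lipschitz calibrating vector. For $TV_2$, take the normal itself. For $TV_{1,\pi/4}$, the normal of each arc stays in one of the eight sectors on which $\psi$ is linear. Take the gradient of that linear function on the arc, and interpolate linearly along the straight segments. The vectors at both ends of a segment calibrate its normal, so the interpolated vectors do too.

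*The fields near a contact.* Use coordinates $(x,y)$ centered on the contact, with $\Omega_a$ above and $\Omega_b$ below. Nearby, their boundaries are $y=\pm\rho(x)$. The even function $\rho$ vanishes on the contact, follows the first arc up to $|x|=x_1$, and then follows the diagonal segment. Fix $x_2>x_1$ such that $(x_2,\rho(x_2))$ is interior to that segment. Then $x_2<1/2$, and $\rho\le1/4$ on $[-x_2,x_2]$.

By symmetry, the calibrating vectors of the inner normals of $\Omega_a$ and $\Omega_b$ have the form $(h(x),q(x))$ and $(h(x),-q(x))$. On the contact, $q=1$.

Choose a Lipschitz function $\zeta(x)\in[0,1]$ with $\zeta=1$ for $|x|\le x_1$ and $\zeta(\pm x_2)=0$. Let $\eta(y)$ be $y/\rho(x_1)$ truncated to $[-1,1]$, and let $\theta=2\sigma_a^*-1$. On the box $Q=[-x_2,x_2]\times[-1,1]$ define
$$X=\theta\,\big(h,\ \eta\,(1-\zeta)\,q\big),\qquad V=(0,\ \zeta q).$$
The symmetry and convexity of $W$ give
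$$\pm X,\quad \pm V,\quad \pm X\pm V\ \in W .\tag{11}$$

*Extension of $X$.* The boxes of different contacts are disjoint. On $\Gamma$ outside the boxes, let $X$ be the calibrating vector of the normal pointing into $\{\sigma^*=1\}$. The curves leave each box transversally at $|x|=x_2$, where the two definitions agree. Put $X=0$ on $\partial\Omega$. The field is Lipschitz on the set where it has been defined. Extend it to a Lipschitz field on $\overline\Omega$ and project its values onto $W$. The resulting field $X$ does not depend on $\mathcal P$.

*The lower bound.* The rectangle $[-x_2,x_2]\times[\frac12,1]$ is a compact subset of $\Omega_a$. By (6), the perimeter of $M_a$ in it tends to zero, and so does the area not covered by $M_a$. The same holds for $M_b$ in the reflected rectangle. By (F3), we can eventually choose $t\in(\frac12,1)$ such that
$$v=1_{M_a}-1_{M_b}$$
has trace $1$ on the top side and trace $-1$ on the bottom side of $Q_t=(-x_2,x_2)\times(-t,t)$. Make such a choice at each contact.

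Let $s$ be the function equal to $\sigma_i^*$ on the parts of class $i$. Thus $s=\sigma^*$ outside $B$. Set
$$\Lambda(\mathcal P)=\int_\Omega X\cdot Ds+\sum_{\text{contacts}}\int_{Q_t}V\cdot Dv .$$
Both $s$ and $v$ are constant on parts. So $\Lambda(\mathcal P)$ is an integral over the interfaces. On $\Gamma_{jk}$, with $n$ pointing into $P_j$, the integrand is
$$\big((s_j-s_k)X+(v_j-v_k)V\big)\cdot n,$$
where the second term is absent outside the boxes $Q_t$.

If $|v_j-v_k|\le1$, the integrand is at most $\psi(n)$, by (11) and because $X\in W$ everywhere. If $|v_j-v_k|=2$, the two parts are $M_a$ and $M_b$. Then $s_j=s_k$ and $d_{jk}=2$, and the integrand is at most $2\psi(n)$. Hence $\Lambda(\mathcal P)\le R(\mathcal P)$.

For $\mathcal P^*$, with $M_i=\Omega_i$, all these inequalities are equalities. Outside the boxes this is the definition of $X$. Inside a box, the vector in the integrand is $(0,2)$ on the contact, and it is $(h,q)$ and $(h,-q)$ on the remaining boundaries of $\Omega_a$ and $\Omega_b$. Thus $\Lambda(\mathcal P^*)=R^*$.

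The field $V$ is vertical and depends only on $x$. Each box term therefore equals $2\int\zeta q\,dx$, both for $\mathcal P$ and for $\mathcal P^*$. Integration by parts now gives
$$R(\mathcal P)-R^*\ge\Lambda(\mathcal P)-\Lambda(\mathcal P^*)=-\int_\Omega(s-\sigma^*)\operatorname{div}X\,dx\ge-\|\operatorname{div}X\|_\infty|B| .$$
This is (10).

Since $u^0=u^*$, minimality gives $\nu R(\mathcal P)+D(\mathcal P)\le\nu R^*$. With (10),
$$D(\mathcal P)\le\nu K|B|\le(\nu K/\gamma)\,D(\mathcal P).$$
For small $\nu$ this forces $D(\mathcal P)=0$. Proposition 7 then contradicts the choice of $\mathcal P$. The proof of Theorem 6 is complete. □

## 5 The discrete energy

Divide each unit cell into $k\times k$ pixels. On functions that are constant on pixels, (2) with $TV_1$ is, up to normalization of the weights, the 4-neighborhood energy of [5] with one constant per component.

**Corollary 8.** Take $TV_1$, $G=K_4$, $u^0=u^*$ and $0<\nu\le\varepsilon$. For every $k$, each discrete global minimizer with three level set functions has exactly the components $\Omega_1,\dots,\Omega_{16}$. For all sufficiently large $k$, depending on $\nu$, no discrete global minimizer with two level set functions has these components.

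*Proof.* By Theorems 4 and 6, $E_3$ has minimizers and all of them have the components $\Omega_i$. They are constant on pixels, which proves the first claim.

Only finitely many functions $\phi=(\phi^1,\phi^2)$ have the components $\Omega_i$, and none of them minimizes $E_2$. Their energies therefore exceed $\min F=\nu R^*$ by a positive amount independent of $k$.

For $k\ge2$, split each contact into a left and a right piece at a pixel corner. Flip $\sigma^*$ on the row of pixels just above the left piece and on the row just below the right piece. The two vertex regions now meet only at a point. Each flipped row joins the region beside it, and the two rows also meet only at a point. The resulting function, taken as $\phi^1$ with $\phi^2=0$, has length term $\nu R^*$. By (F4) its data term is at most $\lambda L^\beta/k$. For large $k$ its energy is lower than that of every function with the components $\Omega_i$. □

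## 6 Conclusions

We have determined the number of phases needed by the planar Chan-Vese model with one constant per component. One level set function already gives the infimum of the energy. Two can represent every segmentation, but may fail to attain the infimum. Three always attain it, and there are images for which all eight phases are needed. The obstruction comes from the modified length term: if every boundary is counted once, Proposition 3 shows that four phases suffice.

Stability of the example under perturbation of the image has been proved only for $TV_1$. We have not treated the piecewise smooth model, and we make no claim about computing the eight-phase minimizer efficiently.

## A Proofs of Propositions 1-3 and 7

### A.1 Proof of Proposition 1

Convergence of the parts, parities and constants follows from (F2) and a diagonal argument. The piecewise constant approximations of the image are bounded and converge in measure, so the data terms converge.

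Lower semicontinuity is a standard consequence of the triangle inequality (compare [1]). We give the argument for countably many parts. Pass to a subsequence that realizes the lower limit and along which the measures $R(\mathcal P_r;\cdot)$ converge weakly* in $U$ to a measure $\mu$.

Fix $k$. Let $f_r$ be the function whose value on the $j$-th part of $\mathcal P_r$ is the weight $d_{kj}$ of $\mathcal P_r$. It converges in $L^1$ to the corresponding function $f$ of $\mathcal P$. The triangle inequality gives $\psi(Df_r)\le R(\mathcal P_r;\cdot)$ as measures, hence $\psi(Df)\le\mu$ in $U$. On $\Gamma_{kj}$, the measure $\psi(Df)$ equals $d_{kj}\,\psi(n)\,\mathcal H^1$. By (F1) the interfaces are essentially disjoint. Summing over them gives
$$R(\mathcal P;U)\le\mu(U)\le\liminf_r R(\mathcal P_r;U).\qquad\square$$

### A.2 Proof of Proposition 2

By (4), $\min F\le\inf E_m\le\inf E_1$. It remains to show that $\inf E_1\le F(\mathcal P)$ for every marked partition $\mathcal P$.

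Merge all parts with index $j>r$ into $P_1$. This increases $F$ by at most
$$\sum_{j>r}\big(2\nu\operatorname{len}(\Omega\cap\partial^*P_j)+L^\beta|P_j|\big),$$
which tends to zero. So we may assume that $\mathcal P$ is finite, and then by (F5) that it is polygonal.

Divide the interfaces into segments that meet only at endpoints. Around each segment of weight $2$, place a thin rhombus with that segment as its long diagonal. If the rhombi are thin enough, they meet each other and the other segments only at endpoints. Let $\phi=1-\sigma$ inside the rhombi and $\phi=\sigma$ elsewhere.

The rhombi and the remainders of the parts form a partition in which adjacent members have different values of $\phi$. By (F4), each component of $\phi$ lies in one member. So the data term of $\phi$ is at most $D(\mathcal P)$ plus $L^\beta$ times the area of the rhombi. As the rhombi become thinner, their area tends to zero, and the boundary length of each tends to twice the length of its segment. Hence $\limsup E_1(\phi)\le F(\mathcal P)$. □

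### A.3 Proof of Proposition 3

Fix a part $A$. An *$A$-interval* is an interval belonging to $A$ on a good horizontal or vertical line, as in (F3). We first show that any two $A$-intervals are joined by a finite chain of $A$-intervals in which consecutive members intersect. A related path-connectedness property is proved in [2].

Let $A'$ be the union of the intervals that can be reached from a given one. Take the good lines from Borel sets of full measure. Two density-one points of $A$ on a good line lie in the same interval exactly when the segment between them lies almost entirely in $A$. This is a Borel relation, so $A'$ is analytic and hence measurable. Almost every point of the initial interval lies in a perpendicular $A$-interval, so $|A'|>0$.

On each good line, $A'$ is a union of whole $A$-intervals. Counting endpoints gives
$$|D_i1_{A'}|(\mathbb R^2)+|D_i1_{A\setminus A'}|(\mathbb R^2)=|D_i1_A|(\mathbb R^2),\qquad i=1,2 .$$
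Thus $A'$ and $A\setminus A'$ have finite perimeter, and $\int|n_i|=0$ on their common reduced boundary for $i=1,2$. That boundary has zero length, so the two perimeters add up to the perimeter of $A$. Since $A$ is indecomposable, $|A\setminus A'|=0$. An unreachable interval would generate a second set of full measure in $A$, disjoint from $A'$. This is impossible, and the claim follows.

Now take a finite subgraph of the adjacency graph. For each edge $jk$, (F3) provides a good line with a break between a $P_j$-interval and a $P_k$-interval. Choose a short segment of this line across the break. These breaks are distinct, so the segments can be taken disjoint.

For each $j$, the claim lets us connect the halves of these segments that lie in $P_j$ by finitely many segments consisting of density-one points of $P_j$. The resulting connected sets are disjoint for different $j$ and avoid the chosen breaks. Together with the breaks they form a finite plane graph, which has the given subgraph as a minor. The subgraph is therefore planar. □

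### A.4 Proof of Proposition 7

Let $\tau=\sigma+\sigma^*\bmod2$. Since $J_{\sigma^*}=\Gamma\setminus I$ up to a finite set, we have, up to sets of zero length,
$$Z:=\Gamma\triangle J_\sigma=I\triangle J_\tau .$$
By (5), $\operatorname{len}Z\le\lambda$. Call a vertical line *free* if it misses $Z$. By (1) and (F3), the lines that are not free have measure at most $\lambda$. Since $w>2\lambda$, there is a set of free lines of positive measure that also miss $I$. On almost every one of them, $\tau$ is constant.

Suppose that a set of lines of positive measure through some contact were free. The contacts have disjoint projections on the horizontal axis, so on these lines $\tau$ jumps exactly once, at that contact. Compare them with the lines on which $\tau$ is constant. It follows that $\tau$ is nonconstant on almost every horizontal line above the contact, or on almost every horizontal line below it. These horizontal lines have measure greater than $\lambda$, and almost all of them miss $I$. Hence $\int_Z|n_1|>\lambda$, a contradiction.

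So almost every vertical line through a contact meets $Z$, and
$$\int_Z|n_2|\,d\mathcal H^1\ge\lambda\ge\int_Z\psi(n)\,d\mathcal H^1 .$$
By (1), $n_1=0$ almost everywhere on $Z$, and therefore on $J_\tau\subset Z\cup I$. Thus $\tau$ depends only on $y$. It is constant on each line in a set of vertical lines of positive measure, so it is constant.

Consequently $Z=I$, and (5) gives $J=\Gamma$ up to a set of zero length. Each connected open set $\Omega_i$ then lies in a single part. Since $D(\mathcal P)=0$ and the $g_i$ are distinct, this part is $\Omega_i$ and its constant is $g_i$. □
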